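# A Coda to an Ode: Sharp Long-Horizon Gradient Rates for ODEtoODEs with Absolute-Value Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

ODEtoODEs are Neural ODEs whose weight matrix moves on the orthogonal group $\mathcal O(d)$. Over a horizon $T$, their gradient norms change by a factor of at most $e^T$. We determine how far the matrix flow can lower this exponent in the continuous-time, bias-free model with activation $|x|$. Let $\Lambda(d,\omega)$ be the infimum of the exponents attainable at width $d$ when the weights move at speed at most $\omega$. It is never zero. For $d\ge3$, it tends to exactly $1/\sqrt d$ as $\omega\to\infty$. For even $d$ and $\omega>2$, it lies between $\kappa/(\omega+2)$ and $\kappa/(\omega-2)+O(1/\sqrt d)$, where $\kappa=2\pi/(3\sqrt3)$ comes from the sharp Nash inequality. For $d\ge5$ and $\omega\le1$, it equals $1-\Theta(\omega^{2/3})$. Every double-bracket (ISO) ODEtoODE has the worst possible exponent, $1$. The lower bounds apply along every nonzero trajectory, and the matching constructions control all inputs at once.

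## 1 Introduction

A Neural ODE [1] computes its output by integrating a learned vector field. In the ODEtoODE architecture of Choromanski et al. [2], the weights of this field solve a second differential equation:

$$\dot x_t=f(W_tx_t),\qquad \dot W_t=W_t\,b(t,W_t),\qquad W_0\in\mathcal O(d).\tag{1}$$

Here $b$ is skew-symmetric, so $W_t$ stays orthogonal. The activation acts entrywise and satisfies $|f'|=1$ outside a finite set. The example proposed in [2], and used in its reinforcement learning experiments, is $f(x)=|x|$.

The design is motivated by discrete networks: a stack of layers $x\mapsto|Wx|$ with orthogonal weights preserves gradient norms at any depth. Lemma 4.1 of [2] gives a continuous counterpart. On $[0,1]$, backpropagation changes the gradient norm by a factor between $1/e$ and $e$. This lemma is the basis for the claim that ODEtoODEs solve the vanishing and exploding gradient problem.

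On $[0,T]$, the same argument gives only $e^{\pm T}$. The horizon matters, because it is proportional to depth when the step size is fixed. Moreover, $e^{\pm T}$ is the Grönwall bound for every $1$-Lipschitz vector field, so it takes no advantage of the motion of the weights. Can a well-chosen matrix flow remove the exponential? If not, how much can it reduce the exponent?

We answer both questions for (1) with $f(x)=|x|$. Our contributions are:

- We prove that no matrix flow removes the exponential, with explicit lower bounds in the width $d$ and the speed $\omega$ of the weights (Sec. 4.1).
- We show that the ISO-ODEtoODEs of [2] never improve on the Grönwall exponent, whatever their parameters (Sec. 4.1).
- We construct flows showing that each lower bound is sharp: exactly at unbounded speed for $d\ge3$, with the leading constant at high speed and large even width, and up to a constant in the gain $\omega^{2/3}$ at low speed for $d\ge5$ (Sec. 4.2).

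For even $d$, the best exponent is therefore of order

$$\frac1{1+\omega}+\frac1{\sqrt d},$$

with absolute implied constants. Limitations are discussed in Sec. 5, and the Appendix contains the proofs.

## 2 Related work

**Nested and orthogonal networks.** The closest result is Lemma 4.1 of [2]. We know of no earlier lower bound valid for all matrix flows in (1), or of a construction that lowers its exponent. Other models with time-dependent weights appear in [3, 4]. Norm-preserving discrete layers are studied in [5, 6].

**Gradients of Neural ODEs.** Haber and Ruthotto [7] proposed antisymmetric and Hamiltonian architectures, together with a penalty on the variation of weights across layers. Galimberti et al. [8] showed that sensitivity matrices of Hamiltonian networks have norm at least one, and gave an example in which they explode. Matzakos [9] bounds the Floquet exponents of saturated autonomous Neural ODEs. Marion et al. [10] analyze explosion in residual networks at random initialization. We instead minimize the exponent over all weight trajectories.

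**Stabilization by oscillation.** Linear systems can be stabilized by vibration, noise or rotation [11, 12, 13]. Minimal Lyapunov exponents have been studied for bilinear and positive switched systems [14, 15]. We borrow averaging [16] and resonant driving [17] from this circle of ideas. In our setting the Jacobian contains input-dependent signs, and one control must work for all inputs.

**Analytic tools.** The sharp one-dimensional Nash inequality goes back to Sz.-Nagy [18], and Carlen and Loss [19] obtained it in every dimension. Our approximate eigenfunctions and localization step adapt standard techniques from spectral theory [20].

## 3 Measuring stabilization by flows on the orthogonal group

A *matrix flow* is a locally Lipschitz path $W:[0,\infty)\to\mathcal O(d)$. It has *speed at most* $\omega\in[0,\infty]$ if $\|\dot W_t\|\le\omega$ almost everywhere. Unmarked norms are Euclidean for vectors and spectral for matrices. Every such path has the form (1), with $b=W_t^\top\dot W_t$. The main flow is

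$$\dot x_t=|W_tx_t|.\tag{2}$$

Its flow map $\Phi_{t,T}:x_t\mapsto x_T$ is a positively homogeneous, bi-Lipschitz bijection of $\mathbb R^d$. Let $K(t,T)$ be the larger of the Lipschitz constants of $\Phi_{t,T}$ and its inverse. Equivalently, $K(t,T)$ is the smallest $K$ such that

$$\frac1K\Big\|\frac{\partial\mathcal L}{\partial x_T}\Big\|\le\Big\|\frac{\partial\mathcal L}{\partial x_t}\Big\|\le K\Big\|\frac{\partial\mathcal L}{\partial x_T}\Big\|$$

for every differentiable loss $\mathcal L(x_T)$, at every point where $\Phi_{t,T}$ is differentiable. Define

$$\lambda(W)=\inf\Big\{\mu\ge0:\sup_{0\le t\le T}e^{-\mu(T-t)}K(t,T)<\infty\Big\},\qquad \Lambda(d,\omega)=\inf_W\lambda(W),$$

where the last infimum is over matrix flows of speed at most $\omega$. The argument of [2] gives $\lambda(W)\le1$. A guarantee independent of the horizon would require $\lambda(W)=0$.

An *ISO-ODEtoODE* uses Brockett's double-bracket generator [21], $b=[W^\top QW,N]$, with symmetric matrices $Q$ and $N$.

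## 4 Theoretical results

Inequalities between vectors are entrywise. Set

$$\kappa=\frac{2\pi}{3\sqrt3},\qquad \ell(d,\omega)=\max\Big\{\frac1{\sqrt d},\ \frac{\kappa}{\omega+2},\ \sqrt{\big(1-(\pi\omega)^{2/3}\big)_+}\Big\}.$$

### 4.1 No matrix flow prevents vanishing and explosion on long horizons

**Theorem 1.** *Let $W$ have speed at most $\omega$, and let $0<\mu<\ell(d,\omega)$. There is $c=c(d,\omega,\mu)>0$ such that, for all $T\ge0$, solutions of (2) satisfy*

$$\|x_T\|\ge ce^{\mu T}\|x_0\|\ \text{ if }x_0\ge0,\qquad \|x_T\|\le c^{-1}e^{-\mu T}\|x_0\|\ \text{ if }x_T\le0.$$

*Hence $\Lambda(d,\omega)\ge\ell(d,\omega)$. Moreover, every nonzero solution satisfies*

$$\liminf_{T\to\infty}\frac{\log\|x_T\|}{T}\ge\ell(d,\omega)\qquad\text{or}\qquad\limsup_{T\to\infty}\frac{\log\|x_T\|}{T}\le-\ell(d,\omega).$$

These estimates transfer to gradients input by input. Wherever the Jacobian exists, homogeneity gives $D\Phi_{0,T}(x_0)x_0=x_T$. Thus $\|x_T\|/\|x_0\|$ lies between its smallest and largest singular values.

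**Corollary 4.1 (isospectral flows).** *For every ISO-ODEtoODE with main flow (2), $\lambda(W)=1$. Along each nonzero solution, $T^{-1}\log\|x_T\|$ tends to $1$ or to $-1$.*

The worst-case bounds survive the addition of a bias. They also hold for every continuous activation allowed in [2] whose slope changes sign an odd number of times.

**Corollary 4.2 (biases and other activations).** *Let $f$ be $1$-Lipschitz, with $f(x)-|x|$ or $f(x)+|x|$ bounded. Let $a_t$ be bounded and measurable. Replacing (2) by $\dot x_t=f(W_tx_t+a_t)$ cannot decrease any $K(t,T)$.*

Letting width and speed grow with the horizon does not give a uniform constant either.

**Proposition 4.3.** *For (2), in every width and for every matrix flow,*

$$\sup_{0\le t\le T}K(t,T)\ge\big(\pi/(2e)\big)^{1/4}\sqrt T.$$

### 4.2 Matrix flows that match the lower bounds

**Theorem 2 (unbounded speed).** *For $d\ge3$,*

$$\lim_{\omega\to\infty}\Lambda(d,\omega)=\Lambda(d,\infty)=\frac1{\sqrt d}.$$

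**Theorem 3 (high speed).** *There is an absolute constant $C$ such that, for even $d$ and $2<\omega<\infty$,*

$$\frac{\kappa}{\omega+2}\le\Lambda(d,\omega)\le\frac{\kappa}{\omega-2}+\frac C{\sqrt d}.$$

*In particular, $\omega\inf_d\Lambda(d,\omega)\to2\pi/(3\sqrt3)$ as $\omega\to\infty$.*

**Theorem 4 (low speed).** *There is an absolute constant $c>0$ such that, for $d\ge5$ and $0\le\omega\le1$,*

$$1-(\pi\omega)^{2/3}\le\Lambda(d,\omega)\le1-c\,\omega^{2/3}.$$

Nash's inequality enters for the following reason. The velocity in (2) is nonnegative and has the same norm as the state. To grow slowly, the state must receive short pulses in different coordinates at different times. Each pulse should have small integral for its $L^2$ norm, while the speed limit bounds its derivative. Nash's inequality describes this trade-off exactly.

A good pulse controls only one trajectory. To control all inputs, we design one growing and one decaying reference trajectory for the same weights. We then insert rare reset phases, which force every input to follow one of the two except for a small fraction of the time.

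## 5 Conclusion

For the activation $|x|$, orthogonality alone does not stabilize gradients on long horizons. An exponent $\mu$ requires width at least $\mu^{-2}$ and speed at least $\kappa/\mu-2$. Both requirements are sufficient up to constants. Double-bracket flows gain nothing in the exponent because their speed tends to zero.

These results are consistent with the bound of [2] at $T=1$. Our constructions concern exponents in continuous time. Their prefactors may be large, and we make no claim about their expressivity. We leave open the upper bound of Theorem 3 for odd $d$, the constant in Theorem 4, and the optimal order in Proposition 4.3.

## 6 Broader impact

This work is theoretical. For model design, it identifies a conflict between keeping weights slowly varying and keeping gradients stable. The obstruction uses the nonnegativity of the residual branch. It does not cover architectures with normalization layers or with a second matrix after the activation.

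## References

[1] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.

[2] K. Choromanski et al. An Ode to an ODE. arXiv:2006.11421, 2020.

[3] T. Zhang et al. ANODEV2: A coupled neural ODE framework. NeurIPS, 2019.

[4] J. Q. Davis et al. Time dependence in non-autonomous neural ODEs. arXiv:2005.01906, 2020.

[5] M. Arjovsky, A. Shah, Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.

[6] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[7] E. Haber, L. Ruthotto. Stable architectures for deep neural networks. *Inverse Problems* 34, 2017.

[8] C. L. Galimberti, L. Furieri, L. Xu, G. Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. arXiv:2105.13205, 2021.

[9] N. M. Matzakos. Activation saturation and Floquet spectrum collapse in neural ODEs. arXiv:2604.00543, 2026.

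[10] P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

[11] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25, 1980.

[12] L. Arnold, H. Crauel, V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21, 1983.

[13] H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations* 234, 2007.

[14] F. Colonius, W. Kliemann. Minimal and maximal Lyapunov exponents of bilinear control systems. *J. Differential Equations* 101, 1993.

[15] N. Guglielmi, L. Laglia, V. Protasov. Polytope Lyapunov functions for stable and for stabilizable LSS. arXiv:1406.5927, 2014.

[16] J. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

[17] F. Bloch, A. Siegert. Magnetic resonance for nonrotating fields. *Phys. Rev.* 57, 1940.

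[18] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10, 1941.

[19] E. Carlen, M. Loss. Sharp constant in Nash's inequality. *Int. Math. Res. Notices*, 1993.

[20] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

[21] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 1991.

# APPENDIX: A Coda to an Ode

Write $p=(1,\dots,1)^\top/\sqrt d$, $\hat x=x/\|x\|$, and $a\wedge b=ab^\top-ba^\top$. Let $\mathrm{Cap}(v,\delta)$ be the open cone of nonzero vectors at angle less than $\delta$ from $v$. We use three elementary properties of (2).

- **Directions.** With $u=|W_t\hat x|$, we have $\dot{\hat x}=u-\langle u,\hat x\rangle\hat x$, so directions move at speed at most $1$. For $s=\langle p,\hat x\rangle$,
$$\dot s=\langle p-s\hat x,u\rangle,\qquad \langle p,u\rangle\ge d^{-1/2}.\tag{3}$$
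- **Distortion.** Over a time $t$, the flow map is $e^t$-bi-Lipschitz. It therefore expands angles by at most $e^{2t}$.
- **Time reversal.** If $x_t$ solves (2) for $W_t$, then $-x_{T-t}$ solves it for $W_{T-t}$.

## A Proof of Theorem 1

Fix $d$ and $\omega$. Let $m(T)$ be the infimum of $\|x_T\|/\|x_0\|$ over all matrix flows of speed at most $\omega$ and all nonzero $x_0\ge0$. Coordinates are nondecreasing, so $1\le m(T)\le e^T$ and $m(S+T)\ge m(S)m(T)$. By Fekete's lemma,

$$r:=\lim_{T\to\infty}\frac{\log m(T)}T=\sup_{T>0}\frac{\log m(T)}T\in[0,1].$$

We show that $r\ge\ell(d,\omega)$.

**The width bound.** Along a nonnegative solution,

$$\tfrac d{dt}\|x\|_1=\|Wx\|_1\ge\|x\|\ge\|x\|_1/\sqrt d.$$

Thus $r\ge1/\sqrt d>0$. For the other two bounds we may assume $\omega<\infty$.

**Lemma 1.** *For each $\epsilon\in(0,1)$, there are a path $W:\mathbb R\to\mathcal O(d)$ of speed at most $\omega$ and a compactly supported Lipschitz function $y\ge0$ such that*

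$$\|y\|_{L^2}=1,\qquad \big\|\dot y+ry-|Wy|\big\|_{L^2}\le\epsilon.$$

*Proof.* For a nonzero nonnegative solution, put $z_t=e^{-rt}x_t$. Then $\dot z+rz=|Wz|$, and $\log\|z_t\|$ is $1$-Lipschitz. Suppose that some constant $C$ satisfied

$$\int_a^b\|z_t\|^2dt\le C\big(\|z_a\|^2+\|z_b\|^2\big)\tag{4}$$

for all such solutions and all intervals.

Since $m(2T)\le e^{2rT}$, there is a solution with $\|z_0\|=1$ and $\|z_{2T}\|\le2$. By (4), the function $I(s)=\int_{T-s}^{T+s}\|z\|^2$ satisfies $I\le CI'$ and $I(T)\le5C$. Hence $I(1)\le5Ce^{-(T-1)/C}$. On the other hand,

$$I(1)\ge2e^{-2}\|z_T\|^2\ge2e^{-2}\big(e^{-rT}m(T)\big)^2=e^{-o(T)}.$$

This is a contradiction for large $T$.

So (4) fails for arbitrarily large $C$. Given a violating solution and interval, put $y=\phi z$ with $\phi(t)=\min\{1,t-a,b-t\}_+$. Then $\dot y+ry-|Wy|=\dot\phi z$. Both $\int\dot\phi^2\|z\|^2$ and $\int_a^b(1-\phi^2)\|z\|^2$ are at most $e^2(\|z_a\|^2+\|z_b\|^2)$. Take $C$ large, normalize $y$, and extend $W$ by a constant to negative times. ∎

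Take $y$ from Lemma 1, and put $g=|Wy|$ and $q=\dot y+ry$. We have $\|g\|_{L^2}=1$ and $\|q\|_{L^2}^2=\|\dot y\|_{L^2}^2+r^2$. Therefore

$$\|\dot g\|_{L^2}\le\omega+\|\dot y\|_{L^2}\le\omega+1+\epsilon.\tag{5}$$

**The low-speed bound.** Suppose $r<1$ and let $\theta=\sqrt{1-r^2}$. The autocorrelation $\Gamma(\tau)=\int\langle y_t,y_{t+\tau}\rangle dt$ is $C^2$ and nonnegative, with $\Gamma(0)=1$. For $\tau\ge0$,

$$\langle g_t,g_{t+\tau}\rangle\ge\langle W_ty_t,W_{t+\tau}y_{t+\tau}\rangle\ge\langle y_t,y_{t+\tau}\rangle-\omega\tau\|y_t\|\|y_{t+\tau}\|.$$

Integration by parts and Lemma 1 now give

$$r^2\Gamma(\tau)-\Gamma''(\tau)=\int\langle q_t,q_{t+\tau}\rangle dt\ge\Gamma(\tau)-\omega\tau-3\epsilon.$$

That is, $\Gamma''+\theta^2\Gamma\le\omega\tau+3\epsilon$. Multiply by $\sin(\theta\tau)$ and integrate over $[0,\pi/\theta]$:

$$\theta\le\theta\big(\Gamma(0)+\Gamma(\pi/\theta)\big)\le\frac{\pi\omega}{\theta^2}+\frac{6\epsilon}\theta.$$

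Letting $\epsilon\to0$ yields $1-r^2\le(\pi\omega)^{2/3}$.

**The high-speed bound.** The sharp Nash inequality [18, 19] states that, for $h\in H^1(\mathbb R)\cap L^1(\mathbb R)$,

$$\|h\|_{L^2}^6\le\frac{27}{16\pi^2}\|h'\|_{L^2}^2\|h\|_{L^1}^4.\tag{6}$$

The constant equals $1/(4\kappa^2)$.

Let $k(t)=e^{-rt}\mathbf 1_{t\ge0}$. Since $y=k*q$, Young's inequality gives

$$\frac1{2r}\iint e^{-r|s-t|}\langle g_s,g_t\rangle\,ds\,dt=\|k*g\|_{L^2}^2\le(1+\epsilon/r)^2.$$

Let $\chi(t)=(2/\pi)^{1/4}e^{-t^2}$. Then $\int\chi^2=\int\chi'^2=1$, and the autocorrelation of $\chi$ is $e^{-\tau^2/2}\le e^{r^2/2}e^{-r|\tau|}$. Put $h_{i,a}(t)=g_i(t)\chi(t-a)$, where $g_i\ge0$ is the $i$th coordinate of $g$. Then

$$\sum_i\int\|h_{i,a}\|_{L^2}^2da=1,\qquad \sum_i\int\|h_{i,a}'\|_{L^2}^2da=\|\dot g\|_{L^2}^2+1,$$

$$\sum_i\int\|h_{i,a}\|_{L^1}^2da=\iint e^{-(s-t)^2/2}\langle g_s,g_t\rangle\,ds\,dt\le2re^{r^2/2}(1+\epsilon/r)^2.$$

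Take the cube root of (6) for each $h_{i,a}$, sum over $i$, integrate over $a$, and apply Hölder's inequality. Using (5) and letting $\epsilon\to0$, we obtain

$$\kappa^2\le\big((\omega+1)^2+1\big)r^2e^{r^2}.$$

Put $w=\omega+2\ge2$. If $r\le\kappa/w$, the right side is at most

$$\kappa^2\exp\Big(-\frac2w+\frac{2+\kappa^2}{w^2}\Big)<\kappa^2,$$

because $\kappa^2<2$. Hence $r>\kappa/(\omega+2)$.

**Completing the proof.** We have shown $r\ge\ell(d,\omega)>\mu$, so $m(T)\ge ce^{\mu T}$. This is the first inequality of the theorem, and time reversal gives the second. Since $\Phi_{0,T}(0)=0$, we also have $K(0,T)\ge m(T)$.

Consider any nonzero solution. If $x_T\le0$ for all $T$, the second inequality applies. Otherwise some coordinate is eventually bounded below by a positive constant. The coordinate sum has derivative at least $\|x_t\|$, so $\|x_t\|\to\infty$. The negative part $x_t^-$ stays bounded by monotonicity.

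Choose $S$ with $m(S)>e^{\mu S}$. Comparing with the solution started from the positive part $x_t^+$ gives

$$\|x_{t+S}\|\ge m(S)\|x_t^+\|-e^S\|x_t^-\|\ge e^{\mu S}\|x_t\|$$

for all large $t$. Letting $\mu\uparrow\ell(d,\omega)$ proves the dichotomy. ∎

## B Proofs of Corollaries 4.1 and 4.2 and Proposition 4.3

*Corollary 4.1.* Put $H=W^\top QW$ and $b=[H,N]$. Then $\dot H=[H,b]$ and $\frac d{dt}\operatorname{tr}(HN)=\|b\|_F^2$, as in [21]. By compactness of $\mathcal O(d)$, the function $\|b\|_F^2$ is integrable and Lipschitz in time, so it tends to zero. Thus, for every $\omega>0$, Theorem 1 applies from some time onward. Now use $\ell(d,\omega)\to1$ as $\omega\to0$, together with the Grönwall bound. ∎

*Corollary 4.2.* Let $\Psi$ be the modified flow map. If $f-|\cdot|$ is bounded, Grönwall's inequality gives $s^{-1}\Psi(sx)\to\Phi_{t,T}(x)$ as $s\to\infty$. In the other case the limit is $-\Phi_{t,T}(-x)$. Bi-Lipschitz bounds are preserved by this rescaling and by pointwise limits. ∎

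*Proposition 4.3.* Let $K$ denote the supremum, and choose $x_T\sim\mathcal N(0,I)$. By change of variables, $Z=W_tx_t$ has differential entropy at least $\frac d2\log(2\pi e)-d\log K$. Subadditivity and the maximum-entropy property of the Laplace law bound this entropy above by $d\log(2e\,\mathbb E\|Z\|_1/d)$. Consequently,

$$\frac{Td}K\sqrt{\frac\pi{2e}}\le\int_0^T\mathbb E\|W_tx_t\|_1dt=\sqrt d\,\mathbb E\langle p,x_T-x_0\rangle\le\sqrt d\,\mathbb E\|x_0\|\le Kd.\qquad∎$$

## C Proof of Theorem 2

The lower bounds in Theorems 2–4 follow from Theorem 1. All three upper bounds use the following criterion.

**Lemma 2.** *Let $W$ have period $\rho$, put $\Phi=\Phi_{0,\rho}$, and let $K_0\ge1$. Suppose that $\mathcal C^+,\mathcal C^-\subset\mathbb R^d\setminus\{0\}$ are disjoint and that:*

1. *$\Phi(x)\in\mathcal C^+$ for every nonzero $x\notin\mathcal C^-$;*
2. *$\Phi$ is $K_0$-bi-Lipschitz near $x$ whenever $x\in\mathcal C^+$ or $\Phi(x)\in\mathcal C^-$.*

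*Then $\lambda(W)\le\rho^{-1}\log K_0$.*

*Proof.* Once a nonzero orbit of $\Phi$ is outside $\mathcal C^-$, all its later points lie in $\mathcal C^+$. Condition 2 therefore covers all but at most two steps of the orbit. Hence $\Phi^k$ is $K_0^ke^{2\rho}$-bi-Lipschitz near every nonzero point. Integrating along segments, for the map and for its inverse, makes this bound global. Incomplete periods at the two ends of an interval cost at most another factor $e^{2\rho}$. ∎

*Proof of Theorem 2.* The set $\mathcal U=\{W\in SO(d):Wp>0\}$ is open. It is connected, because it fibers over the positive part of the sphere with fiber $SO(d-1)$. Choose $W_*\in\mathcal U$ with $W_*p$ close to a coordinate vector. Then $\mu=\langle p,W_*p\rangle$ is as close to $1/\sqrt d$ as we wish.

Let $P,P'$ be independent, uniformly random even permutation matrices. For $d\ge3$, even permutations act transitively, so $\mathbb EP=pp^\top$. Therefore

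$$\mathbb E[PW_*P']=\mu\,pp^\top,\qquad F(x):=\mathbb E|PW_*P'x|=\frac{\mathbb E\|W_*P'x\|_1}{\sqrt d}\,p.$$

Fix a piecewise smooth loop in $\mathcal U$ through all the matrices $PW_*P'$. By compactness, there is a small $\delta>0$ such that $Wx>0$ for every $W$ on the loop and every $x\in\mathrm{Cap}(p,2\delta)$.

Along $\dot x=F(x)$, the angle $\psi$ between $x$ and $p$ satisfies $\dot\psi\le-d^{-1/2}\sin\psi$. Choose an integer $\rho$ such that time $\rho$ takes every $\psi\le\pi-\delta$ below $\delta/2$.

Let $W^{(k)}$ traverse the loop with period $1/k$. It moves during a fraction $1/k$ of the time. It divides the remaining time equally among the pairs $(P,P')$, resting at $PW_*P'$.

Over one period, both its flow map and that of $F$ equal $x+k^{-1}F(x)+O(k^{-2}\|x\|)$. By Grönwall's inequality, the two flows differ by $O(\|x\|/k)$ on $[0,\rho]$, in either time direction. Similarly, the time-$\rho$ maps of $\dot\xi=\pm W_t^{(k)}\xi$ converge to $\exp(\pm\rho\mu\,pp^\top)$.

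For large $k$, condition 1 of Lemma 2 thus holds with $\mathcal C^\pm=\mathrm{Cap}(\pm p,\delta)$. Solutions starting in $\mathcal C^+$ stay in $\mathrm{Cap}(p,2\delta)$, and solutions ending in $\mathcal C^-$ stay in $\mathrm{Cap}(-p,2\delta)$. In these cones, (2) is the corresponding linear equation. Condition 2 holds with $K_0=e^{\mu\rho}+o(1)$, so $\lambda(W^{(k)})\le\mu+o(1)$. Each $W^{(k)}$ has finite speed, which proves the theorem. ∎

## D Proof of Theorem 3

For functions on $\mathbb R/2\pi\mathbb Z$, norms and inner products refer to $L^2$ of the uniform probability measure. A bar denotes the mean.

**Lemma 3.** *Let $U>0$ be a trigonometric polynomial of degree at most $n$. Suppose that $\mu\in(0,1)$ and $\sigma>0$ satisfy*

$$\|U\|=\|(\mu+\sigma\partial)^{-1}U\|=1.$$

*Put $\omega_0=\sigma\|U'\|$. Then $\Lambda(d,\omega_0+2)\le\mu$ for every even $d\ge4n+4$.*

*Proof.* **Step 1: two reference trajectories.** Put $U^+=U$ and $U^-=U(\cdot+\tau)$, and define

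$$V^\pm=(\mu\pm\sigma\partial)^{-1}U^\pm=\int_0^\infty e^{-\mu s}U^\pm(\cdot\mp\sigma s)\,ds.$$

These are positive trigonometric polynomials of degree at most $n$. They have norm one by Parseval's identity. The difference $\langle U^+,U^-\rangle-\langle V^+,V^-\rangle$ is nonnegative at $\tau=0$, and its mean over $\tau$ is $\bar U^2(1-\mu^{-2})<0$. Fix a value of $\tau$ at which it vanishes.

Split the coordinates into two blocks of even sizes $d_1,d_2\ge2n+2$. Let $E_j$ sample a polynomial at $d_j$ equally spaced points, divide by $\sqrt{d_j}$, and place the result in block $j$. Each $E_j$ is an isometry on polynomials of degree at most $n$. For small $\epsilon\ge0$, set

$$E^+=\cos\epsilon\,E_1+\sin\epsilon\,E_2,\qquad E^-=\sin\epsilon\,E_1+\cos\epsilon\,E_2,$$

$$u_t^\pm=E^\pm U^\pm(\cdot+\sigma t),\qquad v_t^\pm=E^\pm V^\pm(\cdot+\sigma t).$$

These are periodic unit vectors, strictly positive when $\epsilon>0$. They satisfy

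$$u^\pm=\mu v^\pm\pm\dot v^\pm,\qquad \|\dot u^\pm\|=\omega_0,\qquad \langle u^+,u^-\rangle=\langle v^+,v^-\rangle.\tag{7}$$

In particular, $\langle u^\pm,v^\pm\rangle=\mu$ and $\|\dot v^\pm\|=\theta:=\sqrt{1-\mu^2}$.

**Step 2: weights realizing both trajectories.** First take $\epsilon=0$ and work in block 1. Write $v=v^+$ and $g=\dot v/\theta$. Then $\dot g=-\theta v+h$ for some $h\perp v,g$.

The block has even size, so there is a skew-symmetric orthogonal matrix $J_0$ with $J_0v_0=g_0$. Let

$$\Omega=\theta\,g\wedge v+h\wedge g,\qquad \dot J=[\Omega,J].$$

Since $\dot v=\Omega v$ and $\dot g=\Omega g$, the matrix $J_t$ stays skew-symmetric and orthogonal, with $J_tv_t=g_t$. Expanding the commutator gives

$$\dot J=h\wedge v+g\wedge Jh.$$

The vectors $v,g,h,Jh$ are mutually orthogonal, so $\|\dot J\|=\|h\|$. The rotation $\mu I+\theta J_t$ sends $v_t^+$ to $u_t^+$. Its speed is $\theta\|h\|\le\omega_0$, because $\theta h$ is the component of $\dot u^+$ orthogonal to $v$ and $g$.

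Repeat this construction in block 2 with time reversed, and take the direct sum. We obtain $W_t^0\in SO(d)$ of speed at most $\omega_0$, with symmetric part $\mu I$. At $\epsilon=0$, it satisfies $W_t^0v_t^\pm=u_t^\pm$.

For small $\epsilon$, the matrices $X=[v^+,v^-]$ and $Y=[u^+,u^-]$ have the same invertible Gram matrix $G$, by (7). The orthonormal frames $XG^{-1/2}$ and $YG^{-1/2}$ are smooth in $(\epsilon,t)$ and periodic in $t$. Let $A_t$ and $B_t$, respectively, carry their values at $0$ to their values at $\epsilon$. Taking each to be a product of two small plane rotations makes them smooth, periodic, and equal to $I$ at $\epsilon=0$.

Then $W_t=B_tW_t^0A_t^\top$ satisfies

$$W_tv_t^\pm=u_t^\pm,\qquad \|W_t-W_t^0\|+\|\dot W_t-\dot W_t^0\|\le C_1\epsilon,\tag{8}$$

with $C_1$ independent of $t$ and $\epsilon$. Fix a small $\epsilon>0$ with $C_1\epsilon\le1$.

**Step 3: a long run.** Use these weights on $[0,L]$. By (7) and (8), both $e^{\mu t}v_t^+$ and $-e^{-\mu t}v_t^-$ solve (2). The symmetric part of $W_t$ has norm at most $\mu+C_1\epsilon$. The flow maps of $\dot\xi=\pm W_t\xi$ over a time $t$ are therefore $e^{(\mu+C_1\epsilon)t}$-bi-Lipschitz.

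Let $c_\epsilon\in(0,d^{-1/2}]$ bound all entries of $u_t^\pm$ from below, and put

$$\delta=\tfrac12c_\epsilon e^{-C_1\epsilon L}.$$

Start $\dot\xi=W_t\xi$ at a unit vector in $\mathrm{Cap}(v_0^+,\delta)$. On $[0,L]$, it stays within $\frac12c_\epsilon e^{\mu t}$ of $e^{\mu t}v_t^+$. Thus $W_t\xi_t>0$, and $\xi$ solves (2). The same argument backward in time applies to solutions ending in $\mathrm{Cap}(-v_L^-,\delta)$.

Hence the run map is locally $e^{(\mu+C_1\epsilon)L}$-bi-Lipschitz on both of the sets

$$\mathcal C^+=\mathrm{Cap}(v_0^+,\delta),\qquad \mathcal C^-=\Phi_{0,L}^{-1}\big(\mathrm{Cap}(-v_L^-,\delta)\big).$$

These sets are disjoint. Indeed, $\delta<d^{-1/2}$, so coordinate sums are positive in the first cap and negative in the second, and they increase along solutions.

**Step 4: a short reset.** We construct a path from $W_L$ to $W_0$, of speed at most $\omega_0+2$, whose flow sends every nonzero vector outside $\mathrm{Cap}(-v_L^-,\delta)$ into $\mathcal C^+$. Its duration is $O(\log(1/\delta))$. Implied constants in this step depend only on $d$ and $\mu$. Let $\mathcal H=\{W\in SO(d):Wp=p\}$.

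*Entry.* On $[-S-2,-S]$, move a unit vector $\tilde u_t\ge0$ along the shortest arc from $p$ to $u_{-S}^+$, at speed at most $1$. On $[-S,0]$, put $\tilde u_t=u_t^+$. Solve

$$\dot z=\tilde u-\langle\tilde u,z\rangle z,\qquad z_{-S-2}=p.$$

Then $z$ is a nonnegative unit vector. On $[-S,0]$, the vector $v^+$ solves the same equation, and

$$\tfrac d{dt}\big(1-\langle z,v^+\rangle\big)=-\big(\mu+\langle u^+,z\rangle\big)\big(1-\langle z,v^+\rangle\big).$$

So some $S=O(\log(1/\delta))$ makes the angle between $z_0$ and $v_0^+$ less than $\delta/4$.

Let $R$ be the plane rotation taking $z_0$ to $v_0^+$. Starting from $\widetilde W_0=W_0R$, solve backward

$$\dot{\widetilde W}=(\dot{\tilde u}\wedge\tilde u)\widetilde W-\widetilde W(\dot z\wedge z).$$

This preserves $\widetilde Wz=\tilde u$ and has speed at most $\max(\omega_0,1)+1$. Thus $z$ is the direction of a solution of (2), and $\widetilde W_{-S-2}\in\mathcal H$.

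Precede this path by a unit-speed path in $\mathcal H$ from $I$, of duration at most $\pi$. During that time the direction $p$ is stationary. Follow it by the unit-speed rotation from $W_0R$ to $W_0$, which takes time less than $\delta/4$.

The combined path runs from $I$ to $W_0$ and sends $p$ into $\mathrm{Cap}(v_0^+,\delta/2)$. By the distortion bound, it sends $\mathrm{Cap}(p,\delta')$ into $\mathcal C^+$ for some $\delta'$ with $\log(1/\delta')=O(\log(1/\delta))$.

*Exit.* Apply the entry construction to $(v_{L-t}^-,u_{L-t}^-)$ and the matrix $W_L$, then reverse time. This gives a path from $W_L$ to $I$. It sends nonzero vectors outside $\mathrm{Cap}(-v_L^-,\delta)$ to vectors outside $\mathrm{Cap}(-p,\delta')$, where we use the smaller of the two values of $\delta'$.

*Collapse.* Fix a loop in $\mathcal H$, based at $I$ and of speed at most $1$, whose only common fixed vectors are multiples of $p$. Along this loop, the quantities in (3) satisfy $\langle p,u\rangle\ge|\langle p,W_t\hat x\rangle|=|s|$. Therefore

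$$\dot s\ge|s|-s\langle\hat x,u\rangle\ge0.$$

If $\dot s=0$, then $s\ne0$ by (3), and the two equality cases give $u=\operatorname{sign}(s)W_t\hat x=\operatorname{sign}(s)\hat x$. The direction is then stationary and fixed by $W_t$. So one full loop strictly increases $s$, unless $\hat x=\pm p$.

Near each of $\pm p$, the loop map is linear and preserves both $\mathbb Rp$ and $p^\perp$. Strict increase and compactness of the unit sphere in $p^\perp$ give uniform rates there. The tangent of the angle to $p$ contracts by a fixed factor near $p$, and the tangent of the angle to $-p$ expands by a fixed factor near $-p$. On the compact region between these neighborhoods, each loop increases $s$ by at least a fixed amount.

Consequently, $O(\log(1/\delta'))$ loops send all nonzero vectors outside $\mathrm{Cap}(-p,\delta')$ into $\mathrm{Cap}(p,\delta')$. The reset consists of exit, collapse and entry, in that order.

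**Step 5: repetition.** Alternate the run and the reset periodically. The reset has duration $L_0\le C_2\log(1/\delta)$, with $C_2=C_2(d,\mu)$. Condition 1 of Lemma 2 holds by Step 4. It implies that $\Phi(x)\in\mathcal C^-$ only if $x\in\mathcal C^-$, so Step 3 gives condition 2 with $K_0=e^{(\mu+C_1\epsilon)L+L_0}$. Hence

$$\Lambda(d,\omega_0+2)\le\mu+C_1\epsilon+C_2\Big(C_1\epsilon+\frac{\log(2/c_\epsilon)}L\Big).$$

Let $L\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 3.* Let $\mu\in(0,1)$, and suppose that $\zeta=1/(\mu\sqrt d)$ is at most a sufficiently small absolute constant $\zeta_0$. Put $M=\sqrt d/\mu=\zeta d$ and $n=\lfloor d/4\rfloor-1$.

We use a rescaled extremizer of (6). On the circle, let $\varphi(s)=1+\cos(Ms)$ for $|s|\le\pi/M$, and let $\varphi=0$ elsewhere. Then

$$\bar\varphi=\frac1M,\qquad \|\varphi\|^2=\frac3{2M},\qquad \|\varphi'\|^2=\frac M2.$$

Its Fejér mean $\varphi_n$ is strictly positive and has the same mean. The Fourier multipliers $(1-|k|/(n+1))_+$ show that

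$$\|\varphi_n'\|\le\|\varphi'\|,\qquad \|\varphi-\varphi_n\|\le\frac{\|\varphi'\|}{n+1}=O(\zeta)\|\varphi\|.$$

Thus $U=\varphi_n/\|\varphi_n\|$ satisfies

$$\bar U^2/\mu^2=O(\zeta),\qquad \pi\bar U^2\|U'\|\le\kappa(1+O(\zeta)).\tag{9}$$

As $\sigma$ runs from $0$ to $\infty$, the sum $\sum_k|\widehat U_k|^2/(\mu^2+\sigma^2k^2)$ decreases from $\mu^{-2}>1$ to $\bar U^2/\mu^2<1$. Choose $\sigma$ so that it equals $1$, as Lemma 3 requires. Positivity gives $|\widehat U_k|\le\bar U$, and so

$$1\le\bar U^2\Big(\frac1{\mu^2}+\frac\pi{\mu\sigma}\Big).$$

Together with (9), this yields $\omega_0=\sigma\|U'\|\le(\kappa/\mu)(1+C_3\zeta)$ for an absolute constant $C_3$.

Now take $C=\max(C_3,1/\zeta_0)$ and $\mu=\kappa/(\omega-2)+C/\sqrt d$. If $\mu\ge1$, the claim follows from $\Lambda\le1$. Otherwise $\zeta<1/C\le\zeta_0$, and

$$\omega-2=\frac{\kappa}{\mu(1-C\zeta)}\ge\omega_0.$$

Lemma 3 gives $\Lambda(d,\omega)\le\mu$. ∎

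## E Proof of Theorem 4

We may assume $\omega>0$. Block-diagonal flows give $\Lambda(d_1+d_2,\omega)\le\max_j\Lambda(d_j,\omega)$, so it suffices to treat $d\in\{3,5,7\}$.

Let $\Pi=I-pp^\top$. Since $d-1$ is even, there is a skew-symmetric $J$ with $Jp=0$ and $J^2=-\Pi$. Fix a unit vector $a\perp p$ and put $S=a\wedge p$. For small $\theta>0$, set $\gamma=1-\cos\theta$, $\nu=\sin\theta$ and $\beta=1/20$. Define

$$R=e^{\theta J}=I-\gamma\Pi+\nu J,\qquad W_t=R\exp\big(2\beta\gamma\cos(\nu t)S\big).$$

This flow has period $\rho_0=2\pi/\nu$ and speed at most $2\beta\gamma\nu\le\theta^3$. Also, $\|W_t-R\|\le2\beta\gamma$.

**Global behavior.** Let $x$ be a unit vector with $s=\langle p,x\rangle=\cos\psi$. The expression for $\dot s$ in (3) is unchanged under $x\mapsto-x$, so assume $s\ge0$. If $s\le1/3$, then $\dot s\ge1/\sqrt7-1/3>0$.

For larger $s$, put $u_0=|Rx|$ and $D=\|u_0-Rx\|$. Since $u_0-Rx\ge0$ and $R^\top p=p$, we have $\langle p,u_0\rangle-s\ge D/\sqrt d$. Also, $\|Rx-x\|^2=2\gamma\sin^2\psi\le\theta^2$. Therefore

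$$\langle p-sx,u_0\rangle=\langle p,u_0\rangle-s+\frac s2\|u_0-x\|^2\ge s\gamma\sin^2\psi+D\big(d^{-1/2}-\theta\big).$$

Replacing $u_0$ by $|W_tx|$ changes the left side by at most $2\beta\gamma\sin\psi$. For $\theta\le1/\sqrt7$, we obtain

$$\dot s\ge\gamma\sin\psi\,(\cos\psi\sin\psi-2\beta).$$

This is positive when $s\ge1/3$ and $\psi\ge1/5$, since then $\cos\psi\sin\psi>0.19$.

Thus $\dot s$ has a positive lower bound on $1/5\le\psi\le\pi-1/5$. Put $\mathcal C^\pm=\mathrm{Cap}(\pm p,1/5)$. Then $\mathcal C^+$ is forward invariant and $\mathcal C^-$ is backward invariant. Condition 1 of Lemma 2 holds for every sufficiently large multiple $\rho$ of $\rho_0$. Since $1/\sqrt7-1/5-2\beta\gamma>0$, equation (2) reduces to $\dot\xi=\pm W_t\xi$ on $\mathcal C^\pm$.

**The linear equations.** Expand

$$W_t=I+\nu J-\gamma\Pi+2\beta\gamma\cos(\nu t)S+O(\theta^3),$$

and substitute $\xi=e^{\pm t(I+\nu J)}\eta$. This gives

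$$\dot\eta=\mp\gamma\Big[\Pi-2\beta\cos(\nu t)\,\big(e^{\mp\nu tJ}a\big)\wedge p+O(\theta)\Big]\eta.$$

The bracket has period average $\Pi-\beta S+O(\theta)$. Since $\gamma\rho_0=O(\theta)$ and $e^{\rho_0\nu J}=I$, the two period maps for $\xi$ are

$$e^{\pm\rho_0}\Big[I\mp\gamma\rho_0\big(\Pi-\beta S+O(\theta)\big)\Big].$$

The eigenvalues of $\Pi-\beta S$ are $1$ and the roots of $z^2-z+\beta^2$. All of them lie in $[\beta^2,1]$. By continuity of eigenvalues, there is an absolute $\theta_0\in(0,1/\sqrt7]$ such that, for $\theta\le\theta_0$, every eigenvalue $z$ of either period map satisfies

$$\rho_0^{-1}\big|\log|z|\big|\le1-\beta^2\gamma/3.$$

Apply the spectral radius formula to both maps and their inverses. Condition 2 of Lemma 2 then holds with $\rho^{-1}\log K_0\le1-\beta^2\gamma/3+o(1)$ as $\rho\to\infty$. Hence $\lambda(W)\le1-\beta^2\gamma/3$.

Finally, take $\theta=\theta_0\omega^{1/3}$. The speed is at most $\omega$, and $\gamma\ge\theta^2/3$. Therefore $\Lambda(d,\omega)\le1-c\,\omega^{2/3}$ with $c=\beta^2\theta_0^2/9$. ∎
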